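# The Factor-Two Cost of Nonnegative Least Squares on Typical Supports at Large Noise Amplification

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many measurements are needed to recover nonnegative $s$-sparse vectors of $\mathbb R^N$, on almost all supports, when noise may be amplified by a factor $D$. Let $L=\ln(N/s)\to\infty$ and $(\ln L)^3\le\ln D=o(L)$. With the best matrix and decoder, the answer is $(1+o(1))sL/\ln D$. If every nonnegative least squares minimizer must be accurate, it is $(2+o(1))sL/\ln D$. When $s=N^{o(1)}$, the $\ell_1$-squared regularization of Foucart and Koslicki removes the factor two. For exact measurements with $s\to\infty$ and $s=N^{o(1)}$, we also construct $0/1$ matrices for which nonnegative least squares reaches the information-theoretic threshold $2sL/\ln s$ on almost all supports.**

***Index Terms*—compressive sensing, nonnegative least squares, $\ell_1$-minimization, noise amplification, frequency matrices, lossless expanders, pooled data.**

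This note concerns the reconstruction of a vector $\mathbf x\ge\mathbf 0$ of $\mathbb R^N$, supported on a set $S$ of size $s$, from $\mathbf y=\mathbf A\mathbf x+\mathbf e\in\mathbb R^m$. We compare two programs studied by Foucart and Koslicki [8]:

- *nonnegative least squares:*
$$\min_{\mathbf z\ge\mathbf 0}\|\mathbf y-\mathbf A\mathbf z\|_2;\tag{NNLS}$$
- *$\ell_1$-squared nonnegative regularization:*
$$\min_{\mathbf z\ge\mathbf 0}\|\mathbf z\|_1^2+\lambda^2\|\mathbf A\mathbf z-\mathbf y\|_2^2.\tag{NNREG}$$

For $\lambda=\infty$, the solutions of (NNREG) are understood to be the solutions of (NNLS) of least $\ell_1$-norm.

A *frequency matrix* has nonnegative entries and column sums equal to one. As explained in [8], the $\ell_1$-objective is superfluous for exact recovery with such a matrix. We ask what is lost by dropping this objective when the measurements are noisy and the matrix may be designed freely.

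Call $\mathbf A$ *normalized* if its columns have Euclidean norm at most one, as those of frequency matrices do. A method has *amplification $D$ on $S$* if, for all $\mathbf x\ge\mathbf 0$ supported on $S$ and all $\mathbf e\in\mathbb R^m$, each of its possible outputs $\mathbf x^\sharp$ satisfies
$$\|\mathbf x-\mathbf x^\sharp\|_1\le D\sqrt s\,\|\mathbf e\|_2.\tag{1}$$
For a minimization program, this covers every minimizer. With $L=\ln(N/s)\to\infty$ and $(\ln L)^3\le\ln D=o(L)$, we prove that the least number of rows of a normalized matrix giving amplification $D$ on almost all supports is as follows.

| Method | Number of rows |
|---|---|
| Best decoder | $(1+o(1))\,sL/\ln D$ |
| (NNREG) with $\lambda=\infty$, if $s=N^{o(1)}$ | $(1+o(1))\,sL/\ln D$ |
| (NNLS) | $(2+o(1))\,sL/\ln D$ |

"Almost all" means all but a fraction $o(1)$ of the sets of size $s$. After a random permutation of the columns, any prescribed support is therefore covered with probability $1-o(1)$, for all amplitudes and all noise vectors at once. The constructions are not claimed to cover all supports simultaneously.

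## I. Nonnegative Least Squares

### A. Inaccurate Measurements

Two extreme regimes are well understood. With a number of rows of order $s\ln(eN/s)$, suitable random matrices make (NNLS) robust without regularization (see [13], and also [18]). With $2s+1$ rows, cyclic polytopes give exact recovery [5]. Zarucha and Jung [20] show that robustness persists at this rate, with a constant depending on the matrix.

The closest quantitative result that we know is due to Morgenshtern and Candès [17]. For low-pass Fourier measurements and supports with at most $r$ spikes per resolution cell, they bound the amplification of nonnegative fitting by the $2r$th power of the super-resolution factor. They also show that no method beats the power $2r-1$. Our first result establishes a stronger obstruction for nonnegative fitting than for general decoders, whatever the matrix.

**Theorem 1.** *Let $L\ge1$ and let $\mathbf A\in\mathbb R^{m\times N}$ be normalized.*

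*(a) If some decoder has amplification $D$ on at least half of the supports of size $s$, then*
$$m\ge\frac{s(L-5)}{\ln(1+2LD)}.$$

*(b) If (NNLS) has amplification $D$ on at least half of these supports, then*
$$m\ge\frac{s(L-5)}{\ln(1+3\sqrt{LD})}.$$

Part (a) is the usual volume argument (compare [4]). Part (b) packs measurement vectors together with their dual certificates. The device of adding a normal vector to a point is borrowed from Minty [16] and from Dudley's approximation of convex bodies [6]. Both bounds have the right leading constant.

**Theorem 2.** *Let $L\to\infty$ and $(\ln L)^3\le\ln D\le L$, with $s\ge1$ arbitrary.*

*(a) There are a frequency matrix with $(1+o(1))sL/\ln D+O(s)$ rows and a decoder having amplification $D$ on almost all supports.*

*(b) There is a frequency matrix with $(2+o(1))sL/\ln D+O(s)$ rows such that, for almost all $S$, all $\mathbf x\ge\mathbf 0$, and all $\mathbf e$, every solution $\mathbf x^\sharp$ of (NNLS) satisfies*
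$$\|\mathbf x-\mathbf x^\sharp\|_1\le D\|\mathbf x_{\overline S}\|_1+D\sqrt s\,\|\mathbf e\|_2.\tag{2}$$

For fixed $\theta\in(0,1]$, (NNLS) thus achieves amplification $(N/s)^\theta$ on almost all supports with $O(s)$ rows. Hashing schemes with $O(s)$ rows were known for a fixed signal and a dedicated peeling decoder [1].

### B. Exact Measurements

For $0/1$ matrices, the number of rows is limited even without noise, since there are few possible integer outcomes. The classical lower bound for identifying a random $s$-subset from pooled counts is $(2-o(1))sL/\ln s$ (see [3]). When $s$ is a fixed power of $N$, exhaustive decoding attains it [10], and efficient algorithms come within a constant factor [11], [19]. The next result attains the leading constant with (NNLS) when $s=N^{o(1)}$, and it allows arbitrary nonnegative amplitudes.

**Theorem 3.** *Let $s\to\infty$ and $L\ge1$. There is a $0/1$ matrix with*
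$$m\le(2+o(1))\frac{sL}{\ln s}+O(s)$$
*such that, for almost all $S$, every $\mathbf x\ge\mathbf 0$ supported on $S$ is the unique solution of (NNLS) with $\mathbf y=\mathbf A\mathbf x$. Every $0/1$ matrix with this property has $m\ge(2-o(1))sL/\ln s$.*

### C. Theoretical Justifications

We write $[n]=\{1,\dots,n\}$, denote the indicator vector of $S$ by $\mathbf 1_S$, and set
$$\mathcal C_S=\{\mathbf v:\ v_j\ge0\text{ for all }j\notin S\}.$$

*1) Proof of Theorem 1.* For a uniformly random $S$, the variance formula for sampling without replacement gives
$$\mathbb E\|\mathbf A\mathbf 1_S-\mathbb E\mathbf A\mathbf 1_S\|_2^2\le s.$$
By Markov's inequality, there is a family $\mathcal G$ of at least $\binom Ns/4$ supports on which (1) holds and whose vectors $\mathbf A\mathbf 1_S$ lie in one ball of radius $2\sqrt s$.

For a given $S$, the number of supports $T$ with $|S\setminus T|<s/L$ is at most
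$$2^s\sum_{i\le s/L}\binom Ni\le2^s(eNL/s)^{s/L}\le(2e^2)^s.$$
Since $\binom Ns\ge e^{sL}$, a greedy selection yields $\mathcal G'\subseteq\mathcal G$ with $|\mathcal G'|\ge e^{s(L-5)}$ and $|S\setminus T|\ge s/L$ for distinct $S,T\in\mathcal G'$. We recall that a ball of radius $R$ in $\mathbb R^m$ contains at most $(1+2R/r)^m$ points at mutual distances at least $r$.

For (a), apply the decoder to the midpoint of $\mathbf A\mathbf 1_S$ and $\mathbf A\mathbf 1_T$. Two uses of (1) give
$$2|S\setminus T|\le D\sqrt s\,\|\mathbf A\mathbf 1_S-\mathbf A\mathbf 1_T\|_2.$$
The claim follows with $R=2\sqrt s$ and $r=2\sqrt s/(LD)$.

For (b), let $S\in\mathcal G'$ and $\mathbf v=\mathbf v_+-\mathbf v_-\in\mathcal C_S$. With $\mathbf x=\mathbf v_-$ and $\mathbf e=\mathbf A\mathbf v$, the vector $\mathbf v_+$ solves (NNLS). Hence
$$\|\mathbf v\|_1\le D\sqrt s\,\|\mathbf A\mathbf v\|_2\quad\text{for all }\mathbf v\in\mathcal C_S.\tag{3}$$
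It follows that the compact convex set $\{\mathbf A^*\mathbf w:\|\mathbf w\|_2\le D\sqrt s\}$ meets the closed convex set $\{\mathbf p:\mathbf p_S=\mathbf 0,\ \mathbf p_{\overline S}\ge\mathbf 1\}$. Indeed, a strictly separating vector $\mathbf v$ would belong to $\mathcal C_S$ and satisfy $D\sqrt s\|\mathbf A\mathbf v\|_2<\sum_{j\notin S}v_j$, contradicting (3).

We can therefore choose $\mathbf w_S$ with
$$\|\mathbf w_S\|_2\le D\sqrt s,\qquad(\mathbf A^*\mathbf w_S)_S=\mathbf 0,\qquad(\mathbf A^*\mathbf w_S)_{\overline S}\ge\mathbf 1.$$
The points $\mathbf h_S=\mathbf A\mathbf 1_S-\mathbf w_S/D$ lie in a ball of radius $3\sqrt s$. From $\|\mathbf a+\mathbf b\|_2^2\ge4\langle\mathbf a,\mathbf b\rangle$, we obtain, for distinct $S,T\in\mathcal G'$,
$$\|\mathbf h_S-\mathbf h_T\|_2^2\ge\frac4D\langle\mathbf A\mathbf 1_S-\mathbf A\mathbf 1_T,\mathbf w_T-\mathbf w_S\rangle\ge\frac{8|S\setminus T|}{D}\ge\frac{8s}{LD}.$$
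Here $2R/r\le3\sqrt{LD}$, which proves (b). ∎

*2) The construction.* We distribute the columns among bins. Within a bin, a moment curve separates the spikes and a paraboloid identifies each of them. (A moment curve in one coordinate is also used for generically neighborly embeddings in [14].) A small expander deals with the few bins where this fails.

The parameters are integers $s,d,B\ge1$ and a large integer $q$. Set
$$k=\lceil(\ln q)^{3/2}\rceil,\qquad n=\lceil s/k\rceil,\qquad\varepsilon=(\ln q)^{-1/5}.$$
Let $\kappa=s$ if $n=1$, and $\kappa=\lceil(1+\varepsilon)s/n\rceil$ otherwise. Let $\Theta=(q+1)^\kappa$. As $q\to\infty$,
$$\kappa\le2k\le q,\qquad n\kappa=(1+o(1))s,\qquad\ln\Theta=O((\ln q)^{5/2}).$$

The columns are indexed by the triples $(b,u,\mathbf t)$ of
$$\Omega=[n]\times[q]\times\{0,1/B,\dots,(B-1)/B\}^d.$$
We call $b$ the *bin* and note that $|\Omega|\ge sB^d$.

Given $T\subseteq\Omega$, a bin is *crowded* if it contains more than $\kappa$ elements of $T$, or two elements of $T$ with the same $u$. The set $T$ is *admissible* if at most $s_0=\lfloor s/\sqrt q\rfloor$ of its elements lie in crowded bins. Appendix A shows that, for a uniformly random set $T$ of any given size at most $s$,
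$$\mathbb P(T\text{ is not admissible})\le\min\{2k^2/\sqrt q,\ e^{-s/q^2}\}.\tag{4}$$

Let $\mathbf M$ be block diagonal, with one block per bin. The rows of each block are the functions
$$u^a\ \ (0\le a\le2\kappa),\qquad u^at_i\ \ (0\le a<\kappa,\ i\in[d]),\qquad\|\mathbf t\|_2^2.$$
Let $\mathbf V$ consist of the rows $u^a$, $a<\kappa$, of all the blocks. The column sums of $\mathbf M$ are at most $3d\Theta^2$, and those of $\mathbf V$ are at most $\Theta$.

Put $s_1=2(\kappa+1)s_0$. We use the following property of lossless expanders [9, Chapter 13, with $\theta_{2s_1}\le1/8$]. If $s_1\ge1$, there is a left-regular bipartite graph with left vertex set $\Omega$ and $m_E=O(s_1\ln(e|\Omega|/s_1))$ right vertices whose adjacency matrix $\mathbf E$, once divided by the left degree, satisfies
$$\|\mathbf v_J\|_1\le\tfrac12\|\mathbf v_{\overline J}\|_1+2\|\mathbf E\mathbf v\|_1\quad\text{for all }\mathbf v\text{ and all }|J|\le s_1.\tag{5}$$
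If $s_1=0$, we give $\mathbf E$ no rows. In both cases,
$$m_E=O\big(ksq^{-1/2}(\ln q+d\ln B)\big).\tag{6}$$

Finally, let $\mathbf F$ be the frequency matrix obtained by stacking $\mathbf M/(6d\Theta^2)$, $\mathbf E/2$, and one row completing the column sums to one. Let $\mathbf H$ be obtained by stacking $\mathbf V/(2\Theta)$ and $\mathbf E/2$, so that its column sums are at most one. The matrix $\mathbf F$ has $(1+o(1))sd+O(s)+m_E$ rows, and $\mathbf H$ has $(1+o(1))s+m_E$ rows.

**Lemma.** *Let $T,T'$ be admissible and let $\Gamma_0=500d^2\Theta^5$.*

*(i) If $\mathbf v\in\mathcal C_T$, then $\|\mathbf v\|_1\le\Gamma_0B^2\|\mathbf F\mathbf v\|_1$.*

*(ii) If $\mathbf v=\mathbf x'-\mathbf x$, with $\mathbf x,\mathbf x'\ge\mathbf 0$ supported on $T,T'$ respectively, then $\|\mathbf v\|_1\le\Gamma_0B\|\mathbf F\mathbf v\|_1$.*

*(iii) If $\mathbf v$ is supported on $T$, then $\|\mathbf v\|_1\le18\Theta^2\|\mathbf H\mathbf v\|_1$.*

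*Proof.* Suppose that $\mathbf v$ is nonnegative outside a disjoint union $G\cup J$ with $|J|\le s_1$. Since $|\sum_jv_j|\le\|\mathbf V\mathbf v\|_1$, we have
$$\|\mathbf v_{\overline J}\|_1\le\|\mathbf V\mathbf v\|_1+\|\mathbf v_J\|_1+2\|\mathbf v_G\|_1.$$
Combining this with (5) gives
$$\|\mathbf v\|_1\le8\|\mathbf E\mathbf v\|_1+3\|\mathbf V\mathbf v\|_1+6\|\mathbf v_G\|_1.\tag{7}$$

Now restrict $\mathbf v$ and $T$ to one bin that is not crowded for $T$. Let $\rho$ be the $\ell_1$-norm of the corresponding block of $\mathbf M\mathbf v$. Write the elements of $T$ in this bin as $(u_\ell,\mathbf t^\ell)$, where the nodes $u_\ell$ are distinct. Let $P(u)=\prod_\ell(u-u_\ell)$, and let $\Lambda_\ell$ be the Lagrange polynomials of these nodes.

The coefficient vector of $P$ has $\ell_1$-norm at most $\Theta$. The coefficient $\ell_1$-norm of each $\Lambda_\ell$, as well as its absolute values on $[q]$, are at most $(q+1)^{\kappa-1}\le\Theta/\kappa$.

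For (i), consider
$$\varphi(u,\mathbf t)=P(u)^2+\sum_{i=1}^d\Big(t_i-\sum_\ell t_i^\ell\Lambda_\ell(u)\Big)^2.$$
This is a linear combination of the rows of the block, with coefficients at most $2d\Theta^2$ in absolute value. It vanishes on $T$ and is at least $B^{-2}$ elsewhere. Pairing it with $\mathbf v$ gives, within the bin,
$$\|\mathbf v_{\overline T}\|_1\le2dB^2\Theta^2\rho.$$
Pairing the $\Lambda_\ell$ with $\mathbf v$ then gives
$$\|\mathbf v_T\|_1\le\Theta\rho+\Theta\|\mathbf v_{\overline T}\|_1\le3dB^2\Theta^3\rho.$$
Sum over the uncrowded bins and apply (7), where $J$ is the part of $T$ in crowded bins and $G=T\setminus J$. We obtain $\|\mathbf v\|_1\le8\|\mathbf E\mathbf v\|_1+21dB^2\Theta^3\|\mathbf M\mathbf v\|_1$, which implies (i).

For (iii), take the same $G$ and $J$. The Lagrange polynomials give $\|\mathbf v_G\|_1\le\Theta\|\mathbf V\mathbf v\|_1$, and (7) yields the claim.

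For (ii), work in a bin crowded for neither set, and put
$$\mu(u)=\sum_{\mathbf t}v_{u,\mathbf t},\qquad g_i(u)=\sum_{\mathbf t}t_iv_{u,\mathbf t}.$$
Away from the nodes, $0\le g_i\le\mu$, and pairing with $P^2$ bounds the total mass there by $\Theta^2\rho$. Pairing with $\Lambda_\ell$ and $t_i\Lambda_\ell$ then bounds both $\sum_\ell|\mu(u_\ell)|$ and $\sum_\ell|g_i(u_\ell)|$ by $2\Theta^3\rho$.

The vector $\mathbf x'$ has at most one nonzero entry with $u=u_\ell$. If this entry is not located at $\mathbf t^\ell$, its value is at most $B\sum_i|g_i(u_\ell)-t_i^\ell\mu(u_\ell)|$. Thus the $\ell_1$-norm of $\mathbf v$ in this bin is at most
$$(\Theta^2+2\Theta^3+8dB\Theta^3)\rho\le11dB\Theta^3\rho.$$
The bins crowded for $T$ or $T'$ contain at most $2s_0+2\kappa s_0=s_1$ elements of $T\cup T'$. Let $J$ consist of these elements and $G$ of the remaining ones. Then (7) gives $\|\mathbf v\|_1\le8\|\mathbf E\mathbf v\|_1+69dB\Theta^3\|\mathbf M\mathbf v\|_1$, which implies (ii). ∎

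*3) Proof of Theorem 2.* Take $q=\lceil L^4\rceil$, so that $L\Theta=D^{o(1)}$. With $p=1$ for (a) and $p=2$ for (b), choose
$$B=\Big\lfloor\Big(\frac D{L^3\Theta^5}\Big)^{1/p}\Big\rfloor,\qquad d=\Big\lceil\frac L{\ln B}\Big\rceil.$$
Then $|\Omega|\ge N$, and (6) gives $m_E=o(s)$. Hence $\mathbf F$ has $m=(p+o(1))sL/\ln D+O(s)$ rows. For large $L$, we have $m\le sL$ and $\Gamma:=\Gamma_0B^p\le D/L$.

By (4) and averaging, we can select $N$ columns of $\mathbf F$ among which almost all sets of size $s$ are admissible. These columns form $\mathbf A$. Let $S$ be admissible.

For (a), the decoder minimizes $\|\mathbf y-\mathbf A\mathbf z\|_2$ over the nonnegative vectors supported on some admissible set. In both (a) and (b), $\mathbf x$ is a competitor, so
$$\|\mathbf A(\mathbf x^\sharp-\mathbf x)\|_1\le2\sqrt m\,\|\mathbf e\|_2.$$
Part (ii) of the lemma now proves (a). For (b), apply part (i) to $\mathbf x^\sharp-\mathbf x_S$ and use $\|\mathbf A\mathbf x_{\overline S}\|_1=\|\mathbf x_{\overline S}\|_1$. This gives
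$$\|\mathbf x^\sharp-\mathbf x\|_1\le(\Gamma+1)\|\mathbf x_{\overline S}\|_1+2\Gamma\sqrt m\,\|\mathbf e\|_2,$$
which implies (2). ∎

*4) Proof of Theorem 3.* We recall the proof of the lower bound. The columns have norm at most $\sqrt m$. As in the proof of Theorem 1, at least $\binom Ns/4$ distinct integer vectors $\mathbf A\mathbf 1_S$ lie in a ball of radius $2\sqrt{ms}$. The unit cubes centered at these vectors have disjoint interiors, so
$$e^{sL}/4\le\big(\sqrt{2\pi e}\,(2\sqrt s+\tfrac12)\big)^m.$$
This gives $m\ge(2-o(1))sL/\ln s$.

For the upper bound, we encode integer entries by Lindström's Möbius inversion method [15] (see also [2]). Put
$$h=\Big\lfloor\log_2\frac s{(\ln s)^{10}}\Big\rfloor,\qquad h_0=\lceil h/2-h^{2/3}\rceil,\qquad U=2^{h_0-1}=s^{1/2-o(1)}.$$
The family $\mathcal A$ of subsets of $[h]$ of size at least $h_0$ has $(1-o(1))2^h$ members.

Run the construction with sparsity $s'=\lceil(1+1/\ln s)s/|\mathcal A|\rceil\ge(\ln s)^{10}$ and with
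$$q=\lceil(\ln s)^4\rceil,\qquad B=\lfloor U/\Theta\rfloor=s^{1/2-o(1)},\qquad d=\lceil L/\ln B\rceil.$$
Multiply the rows $u^at_i$ of $\mathbf M$ by $B$. Replace each row $\|\mathbf t\|_2^2$ by the at most $3+\log_2d$ rows of base-$U$ digits of $B^2\|\mathbf t\|_2^2$. Append the $0/1$ adjacency matrix of the expander.

The resulting matrix $\mathbf M'$ has integer entries in $[0,U]$. By (6) and $\kappa\to\infty$, it has $(1+o(1))s'(d+2)$ rows. Its row space contains that of $\mathbf F$, so the lemma gives $\ker\mathbf M'\cap\mathcal C_T=\{\mathbf 0\}$ for every admissible $T$.

For $\alpha\in\mathcal A$ and an integer $0\le c\le U$, select $c$ subsets of $\alpha$ of even size. For $\beta\subseteq[h]$, let $f_{\alpha,c}(\beta)=1$ if $\beta\cap\alpha$ is selected, and $0$ otherwise. Then
$$\sum_{\beta\subseteq\alpha'}(-1)^{|\beta|}f_{\alpha,c}(\beta)=\begin{cases}c,&\alpha'=\alpha,\\0,&\alpha'\not\subseteq\alpha.\end{cases}\tag{8}$$
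Define a $0/1$ matrix with columns $(\alpha,j)\in\mathcal A\times\Omega$, rows $(\beta,i)$, and entries $f_{\alpha,M'_{i,j}}(\beta)$. It has $(1+o(1))s(d+2)$ rows, as required, and at least $N$ columns.

Let $S$ be a random set of $s$ columns, with sections $S_\alpha\subseteq\Omega$. By Chernoff's bound, all sections have size at most $s'$, except with probability at most $se^{-(\ln s)^8/3}$. Given their sizes, the sections are uniformly distributed. By (4), they are then all admissible, except with probability at most $se^{-s'/q^2}=o(1)$.

Suppose that they are admissible and that a nonzero $\mathbf v\in\mathcal C_S$ lies in the kernel. Choose $\alpha$ maximal for inclusion among those whose section $\mathbf v^\alpha$ is nonzero. Applying (8) with this set as $\alpha'$ gives $\mathbf M'\mathbf v^\alpha=\mathbf 0$, a contradiction. Recovery on $S$ is therefore unique. Selecting $N$ columns by averaging completes the proof. ∎

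## II. $\ell_1$-Squared Regularization

### A. Rationale

The factor two can already be seen for one spike on a grid of spacing $1/B$. Splitting the spike between its two neighbors preserves its mass and its mean, and changes its second moment by only $B^{-2}$ times its mass. When this moment is measured, noise of that size hides a complete relocation of the spike.

The second moment can instead be minimized, and an objective function carries no noise. Only an error in the mean then matters, and it is amplified by $B$ rather than $B^2$. This is the paraboloid lifting behind Delaunay triangulations [7]. Rescaling the columns places the second moment inside the ordinary $\ell_1$-norm, so (NNREG) can be used without modification.

**Theorem 4.** *Let $L\to\infty$, $(\ln L)^3\le\ln D\le L$, and $s=N^{o(1)}$. There is a normalized matrix with nonnegative entries and $(1+o(1))sL/\ln D+O(s)$ rows having the following property. For almost all $S$, all $\mathbf x\ge\mathbf 0$, all $\mathbf e$, and all $\lambda\in(0,\infty]$, every solution $\mathbf x^\lambda$ of (NNREG) satisfies*
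$$\|\mathbf x-\mathbf x^\lambda\|_1\le D\|\mathbf x_{\overline S}\|_1+D\sqrt s\,\|\mathbf e\|_2+\frac{D^2s}{\lambda^2}\|\mathbf x\|_1.\tag{9}$$
*The column sums can be taken arbitrarily close to one.*

Estimate (9) has the same form as [8, Eq. (5)], and no knowledge of the noise level is needed. When $\ln D=o(L)$, the column sums cannot all equal one. For a frequency matrix, all solutions of (NNLS) have the same $\ell_1$-norm, so (9) with $\lambda=\infty$ would contradict Theorem 1(b).

### B. Theoretical Justifications

*1) The matrix.* Choose $\delta\to0$ so slowly that $(\ln L)^{5/2}=o(\delta\ln D)$ and $\ln(s^2L)=o(\delta L)$. Set
$$d=\Big\lceil\frac L{(1-4\delta)\ln D}\Big\rceil,\qquad B=\Big\lfloor\Big(\frac N{s^2L}\Big)^{1/d}\Big\rfloor,\qquad Q=\lfloor N/B^d\rfloor.$$
Then $1\le B\le D^{1-4\delta}$ and $Q\le2^ds^2L$.

Split $[N]$ into $Q$ full groups and one leftover group. Identify each full group with the grid $\{0,1/B,\dots,(B-1)/B\}^d$, and assign $\mathbf t=\mathbf 0$ to the leftover indices. A random support has its elements in distinct full groups, except with probability at most $s^2B^d/N\le1/L$.

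Apply the construction of Section I with sparsity $s$, with $q=\lceil L^4\rceil$, and with
$$B'=\lceil D^\delta\rceil,\qquad d'=\Big\lceil\frac{\ln(Q+1)}{\ln B'}\Big\rceil\le1+o(L/\ln D)$$
in place of $B,d$. It produces an index set $\Omega$ of size at least $Q+1$ and matrices $\mathbf F,\mathbf H$. By (6), $\mathbf H$ has $(1+o(1))s$ rows. The constant in part (i) of the lemma is
$$\Gamma'=500d'^2\Theta^5B'^2=D^{(2+o(1))\delta}.$$

Label the groups by distinct elements $c\in\Omega$. By (4) and averaging, the labeling can be chosen so that almost every $S$ meets distinct full groups whose labels form an admissible set $T$. We fix such an $S$.

Let $\mathbf F_c$ and $\mathbf H_c$ denote the columns indexed by $c$. For the index $(c,\mathbf t)$, stack
$$\tfrac12\mathbf F_c,\qquad\tfrac{t_1}{2d}\mathbf H_c,\ \dots,\ \tfrac{t_d}{2d}\mathbf H_c,$$
and one entry completing the sum to one. This defines a frequency matrix $\widetilde{\mathbf A}$ with $(1+o(1))s(d+d')+O(s)$ rows, which is the announced number.

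Fix any $0<\gamma\le1/d$. The matrix $\mathbf A$ is obtained by dividing the column $(c,\mathbf t)$ of $\widetilde{\mathbf A}$ by $\omega_{\mathbf t}=1+\gamma\|\mathbf t\|_2^2\in[1,2]$.

*2) The shape of a minimizer.* Write $\zeta_{c,\mathbf t}=x^\lambda_{c,\mathbf t}/\omega_{\mathbf t}$. The vector $\mathbf A\mathbf x^\lambda=\widetilde{\mathbf A}\boldsymbol\zeta$ depends only on the moments
$$\mu_c=\sum_{\mathbf t}\zeta_{c,\mathbf t},\qquad g_c^i=\sum_{\mathbf t}t_i\zeta_{c,\mathbf t}.$$
We claim that, on the support of $\boldsymbol\zeta$ within a full group, each coordinate $t_i$ takes either one value or two adjacent values.

Otherwise, there are support points $\mathbf t,\mathbf t'$ in one group with $t_i\ge t_i'+2/B$. Move a small mass $\eta$ from $\mathbf t$ one step down in coordinate $i$, and move the same mass from $\mathbf t'$ one step up. The moments above are preserved, while $\|\mathbf x^\lambda\|_1$ decreases by
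$$\frac{2\gamma\eta}B\Big(t_i-t_i'-\frac1B\Big)>0.$$
This contradicts minimality, whether $\lambda$ is finite or infinite.

*3) From the residual to the error.* Define $\boldsymbol\zeta^\circ$ from $\mathbf x_S$ as $\boldsymbol\zeta$ was defined from $\mathbf x^\lambda$. Let $\Delta\boldsymbol\mu$ and $\Delta\mathbf g^i$ be the moments of $\boldsymbol\zeta-\boldsymbol\zeta^\circ$, extended by zero to $\Omega$. Put $R=\|\mathbf A(\mathbf x^\lambda-\mathbf x_S)\|_1$.

Since $\Delta\boldsymbol\mu\in\mathcal C_T$, part (i) of the lemma gives
$$\|\Delta\boldsymbol\mu\|_1\le2\Gamma'R.$$
We also have $\sum_i\|\mathbf H\Delta\mathbf g^i\|_1\le2dR$, and $0\le\Delta g_c^i\le\Delta\mu_c$ for $c\notin T$. Part (iii) therefore gives
$$\sum_i\|(\Delta\mathbf g^i)_T\|_1\le18\Theta^2(2dR+d\|\Delta\boldsymbol\mu\|_1)\le72d\Theta^2\Gamma'R.$$

Let $(c,\mathbf t^\circ)\in S$. By the claim, $t_i-t_i^\circ$ does not change sign on the support of $\boldsymbol\zeta$ in group $c$. Consequently,
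$$\sum_{\mathbf t\ne\mathbf t^\circ}\zeta_{c,\mathbf t}\le B\sum_i\sum_{\mathbf t}|t_i-t_i^\circ|\,\zeta_{c,\mathbf t}=B\sum_i|\Delta g_c^i-t_i^\circ\Delta\mu_c|.$$
The sum of these quantities over $c\in T$ is at most $74dB\Theta^2\Gamma'R$. The norm $\|\boldsymbol\zeta-\boldsymbol\zeta^\circ\|_1$ is at most twice this sum plus $\|\Delta\boldsymbol\mu\|_1$. As $\omega_{\mathbf t}\le2$, we conclude that
$$\|\mathbf x^\lambda-\mathbf x_S\|_1\le\Gamma R,\qquad\Gamma:=300dB\Theta^2\Gamma'\le D^{1-(2-o(1))\delta}\le D/L.\tag{10}$$

*4) The residual.* Put $\xi=\|\mathbf x^\lambda-\mathbf x\|_1$. Comparing $\mathbf x^\lambda$ with $\mathbf x$ in (NNREG) yields
$$\|\mathbf A\mathbf x^\lambda-\mathbf y\|_2^2\le\|\mathbf e\|_2^2+\frac{2\|\mathbf x\|_1\xi}{\lambda^2}.$$
The column sums of $\mathbf A$ are at most one, so (10) gives
$$\xi\le(\Gamma+1)\|\mathbf x_{\overline S}\|_1+2\Gamma\sqrt m\,\|\mathbf e\|_2+\frac\Gamma\lambda\sqrt{2m\|\mathbf x\|_1\xi}.$$
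The last term is at most $\xi/2+\Gamma^2m\|\mathbf x\|_1/\lambda^2$. For large $L$, we have $m\le sL$ and $\Gamma\le D/L$, and (9) follows. ∎

## III. Conclusion

On almost all supports, and for $(\ln L)^3\le\ln D=o(L)$, robustness of all (NNLS) minimizers costs asymptotically twice the optimal number of measurements. When $s=N^{o(1)}$, the regularization of [8] removes this cost. For finite $\lambda$, it amounts to appending one row to the nonnegative least squares problem.

Three questions are not settled here. The first is whether the same orders of magnitude can be reached on all supports simultaneously. The second is whether Theorem 4 extends to sparsities that are fixed powers of $N$. The third concerns $D=(N/s)^\theta$, where our bounds for (NNLS) differ by an additive $O(s)$ and the exact ratio $m/s$ remains to be found.

## Appendix A

We prove (4) for large $q$. Let $X(T)$ be the number of elements of $T$ in crowded bins. Adding one element to $T$ increases $X$ by an amount between $0$ and $\kappa+1\le3k$. We may therefore assume that $|T|=s$.

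If $n=1$, no bin has more than $\kappa$ elements. If $n\ge2$, then $s/n>k/2$, and the number of other elements sharing a bin with a given element is hypergeometric with mean at most $s/n$. Chernoff's bound remains valid without replacement [12], so this number reaches $\kappa$ with probability at most $e^{-\varepsilon^2k/6}\le1/q$.

The expected number of pairs sharing both $b$ and $u$ is at most $s^2/(2nq)\le sk/(2q)$. Each such pair accounts for at most $\kappa$ elements not already counted. Thus
$$\mathbb EX\le\frac sq+\frac{\kappa sk}{2q}\le\frac{2k^2s}q,$$
and Markov's inequality gives the first bound in (4).

For the second bound, reveal the elements of $T$ one at a time. Two possible choices at a given step can be coupled, by a transposition, so that the final sets differ by at most one exchange. The increments of the Doob martingale of $X$ are therefore bounded by $3k$. Since $\mathbb EX\le s/(2\sqrt q)$ for large $q$, the Azuma–Hoeffding inequality gives
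$$\mathbb P(X>s/\sqrt q)\le\exp\Big(-\frac s{72k^2q}\Big)\le e^{-s/q^2}.\qquad∎$$

## References

[1] M. Bakshi, S. Jaggi, S. Cai, and M. Chen, *SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits*, IEEE Trans. Inf. Theory, 62(12), 2016.

[2] N.H. Bshouty, *Optimal algorithms for the coin weighing problem with a spring scale*, In 'Proc. Conference on Learning Theory', 2009.

[3] A.G. Djackov, *On a search model of false coins*, In 'Topics in Information Theory', Colloq. Math. Soc. János Bolyai, 16, 1975.

[4] K. Do Ba, P. Indyk, E. Price, and D.P. Woodruff, *Lower bounds for sparse recovery*, In 'Proc. ACM-SIAM Symposium on Discrete Algorithms', 2010.

[5] D.L. Donoho and J. Tanner, *Sparse nonnegative solution of underdetermined linear equations by linear programming*, Proc. Natl. Acad. Sci., 102(27), 2005.

[6] R.M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10, 1974.

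[7] H. Edelsbrunner and R. Seidel, *Voronoi diagrams and arrangements*, Discrete Comput. Geom., 1, 1986.

[8] S. Foucart and D. Koslicki, *Sparse recovery by means of nonnegative least squares*, IEEE Signal Process. Lett., 21(4), 498–502, 2014.

[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[10] O. Gebhard, M. Hahn-Klimroth, D. Kaaser, and P. Loick, *On the parallel reconstruction from pooled data*, In 'Proc. IEEE International Parallel and Distributed Processing Symposium', 2022.

[11] M. Hahn-Klimroth and N. Müller, *Near optimal efficient decoding from pooled data*, In 'Proc. Conference on Learning Theory', 2022.

[12] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58, 1963.

[13] R. Kueng and P. Jung, *Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements*, IEEE Trans. Inf. Theory, 64(2), 2018.

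[14] B. Leroux and L. Rademacher, *Algebraic k-sets and generally neighborly embeddings*, arXiv:1912.03875.

[15] B. Lindström, *On Möbius functions and a problem in combinatorial number theory*, Canad. Math. Bull., 14, 1971.

[16] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29, 1962.

[17] V.I. Morgenshtern and E.J. Candès, *Super-resolution of positive sources: the discrete setup*, SIAM J. Imaging Sci., 9(1), 2016.

[18] M. Slawski and M. Hein, *Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization*, Electron. J. Stat., 7, 2013.

[19] M. Soleymani and T. Javidi, *A non-adaptive algorithm for the quantitative group testing problem*, In 'Proc. Conference on Learning Theory', 2024.

[20] H.B. Zarucha and P. Jung, *Non-negative sparse recovery at minimal sampling rate*, arXiv:2409.00503.
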